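# Symmetric measures via finitely many moments

Claude

*Autonomous unpublished manuscript*

Moments of order at most $2k-1$ distinguish probability measures with $k$ atoms. We ask what order is needed when the atoms are replaced by $k$ orbits of a compact group $G$ of orthogonal transformations. The answer is $\gamma(2k-1)$ plus a non-negative term bounded in terms of $G$ alone. The constant $\gamma$ is read off from the symmetries that $G$ induces on lines and circles, and it can be much smaller than the degree needed to generate the invariants. The extra term vanishes for finite reflection groups, where $\gamma$ is the largest Coxeter number, and, for large $k$, for the symmetry group of square microimages. For fixed $G$ and $k$ and measures in a ball, we also determine, up to a term bounded in $k$, the reciprocal exponents of Hölder stability and of minimax estimation in standard Gaussian noise.

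*Keywords:* compact groups; Gaussian mixtures; Hilbert functions; minimax rates; polynomial invariants; symmetry; truncated moment problem

## 1. Introduction

Suppose that a distribution of real $2\times2$ image patches is unchanged by the symmetries of the square and by contrast reversal. Suppose also that, up to these sixteen transformations, only $k$ patches occur, and that neither the patches nor their probabilities are known. There are at most $16k$ atoms, so moments of order at most $32k-1$ certainly identify the distribution within this model. In fact, order $8k-4$ suffices and no lower order does. For patches of any fixed larger size, the answer is still $8k-4$ once $k$ is large.

This group comes from Koloydenko [15], who gives conditions under which a measure invariant under a finite group is determined by all of its invariant moments. Propositions 3 and 6 of that paper show that invariants separate orbits and interpolate on any finite set of them. Our question is the quantitative one: *Up to what order must moments be known in order to determine an invariant measure carried by $k$ orbits?*

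If the invariants are generated in degree at most $\beta$, then order $\beta(2k-1)$ is easily seen to suffice. The best general bound known to us follows from the generalized Noether numbers of Cziszter and Domokos [8]. It is $2\sigma k+O(1)$, where $\sigma$ is the degree needed for invariants to cut out the null cone. Neither $\beta$ nor $\sigma$ is the right constant in general. We show that the right one is the largest ratio
$$
\frac{\text{number of symmetries induced by $G$ on $C$}}{\text{degree of $C$}},
$$
where $C$ is a line through the origin, or a circle centered there that does not lie in one orbit. Thus, up to a bounded error, the hardest measures to identify are spread along the images of one highly symmetric line or circle. For the rotations of the icosahedron, $\beta=15$ and $\sigma=10$, whereas this ratio is $5$.

Related questions arise in orbit recovery, where the degree of the required invariants governs the sample complexity at high noise. Mixtures of orbits are treated in [1], mainly for generic signals, which often need only very low degrees (see also [10]). The worst case for one orbit of the circle group is treated in [2]. Here the group is arbitrary, and no genericity or separation is assumed.

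Section 2 introduces the constant and relates it to the invariants. Section 3 proves the degree bounds and gives conditions under which they are exact. Section 4 turns them into a stability estimate and into rates of estimation. Section 5 treats examples, including the microimages of [15], and Section 6 states what is left undecided.

## 2. Invariant polynomials along lines and circles

Throughout, $G$ is a closed subgroup of $O(m)$, $m\ge1$. After a change of basis, this covers every finite linear group. As in [15], $\mathcal R$ and $\mathcal R^*$ denote averaging of functions and of measures over $G$. Let
$$
A=\mathbb R[x_1,\dots,x_m]^G=\bigoplus_{t\ge0}A_t .
$$
Fix a minimal system $f=(f_1,\dots,f_N)$ of homogeneous generators, of degrees $e_1,\dots,e_N$, and put $\beta=\max e_j$. Invariants separate the orbits in $\mathbb R^m$. For an invariant measure, the moments of order at most $d$ and the integrals of the invariants of degree at most $d$ determine each other.

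**Definition 1.** A *test curve* is a line through the origin, or the unit circle of a two-dimensional subspace, that is not contained in one orbit. Let $G_C$ be the group of transformations of a test curve $C$ induced by $\{g\in G:gC=C\}$. Put $\gamma(C)=|G_C|$ for a line and $\gamma(C)=|G_C|/2$ for a circle, and let
$$
\gamma=\gamma(G)=\sup_C\gamma(C).
$$

Each $G_C$ is finite, since an infinite closed subgroup of $O(2)$ is transitive on the circle. Clearly $\gamma\ge1$. Some invariant is non-constant on a given test curve, so every orbit meets the curve in a finite set.

The link between $\gamma$ and $A$ is provided by complex vectors.

**Definition 2.** A vector $v\in\mathbb C^m$ is *non-null* if $f(v)\ne0$. For such $v$, put
$$
h_v(t)=\dim_{\mathbb R}\{q(v):q\in A_t\},\qquad r(v)=\gcd\{e_j:f_j(v)\ne0\},\qquad \varepsilon(v)=\max_t h_v(t).
$$

Thus $\varepsilon(v)\in\{1,2\}$, and $h_v(t)=0$ unless $r(v)$ divides $t$. Also,
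$$
\bar v\in\mathbb C\cdot Gv\quad\Longrightarrow\quad\varepsilon(v)=1. \tag{2.1}
$$
Indeed, $\bar v=zgv$ gives $\overline{q(v)}=z^tq(v)$ for all $q\in A_t$, which confines these values to a real line.

**Lemma 1.** *There is $t_0=t_0(G)$ such that $h_v(t)=\varepsilon(v)$ for every non-null $v$ and every multiple $t\ge t_0$ of $r(v)$. If $G$ is finite, one can take $t_0=2|G|$.*

**Proof.** Let $J=\{j:f_j(v)\neq0\}$ and let $S$ be the additive monoid generated by the $e_j$, $j\in J$. It contains all large multiples of $r(v)$, and $h_v(t+s)\ge h_v(t)$ for $s\in S$. There are finitely many sets $J$ and $h_v(0)=1$, so this settles the case $\varepsilon(v)=1$.

For each $J$, fix a basis of the lattice $\{\alpha\in\mathbb Z^J:\sum\alpha_je_j=0\}$. If $\varepsilon(v)=2$, then two monomials in the $f_j$, $j\in J$, of equal degree have a non-real ratio at $v$. Hence $f(v)^\alpha$ is non-real for some basis vector $\alpha$. Splitting $\alpha$ into its positive and negative parts gives $h_v(\sum\alpha_j^+e_j)=2$. Only finitely many degrees arise in this way, and the first assertion follows.

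Now let $G$ be finite and let $t\ge2|G|$ be a multiple of $r(v)$. If $gv=\zeta v$, then $\zeta^{r(v)}=1$. Therefore $zgv\mapsto z^t$ is a well-defined function on $\mathbb C\cdot Gv$. If $\varepsilon(v)=2$, then (2.1) allows us to extend it by zero to $\mathbb C\cdot G\bar v$. A function homogeneous of degree $t$ on at most $t+1$ complex lines is the restriction of a form of degree $t$. Averaging gives a complex invariant form $p$ with $p(v)=1$ and, if $\varepsilon(v)=2$, with $p(\bar v)=0$.

The real or the imaginary part of $p$, taken coefficientwise, is non-zero at $v$, so $h_v(t)\ge1$. If $\varepsilon(v)=2$, the real invariant $2\operatorname{Re}(ap)$ takes any prescribed value $a\in\mathbb C$ at $v$. □

The next result passes from degrees of invariants to eigenvalues, as in Springer's theory of reflection groups [19]. We use the Kempf–Ness theorem [13, 18] in the following form: *in each non-empty fiber of $f:\mathbb C^m\to\mathbb C^N$, the vectors of least Hermitian norm form one $G$-orbit.* For finite $G$, the whole fiber is one orbit.

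**Proposition 1.** *Let $v$ be non-null, and write $r=r(v)$, $\varepsilon=\varepsilon(v)$. Then $r/\varepsilon\le\gamma$. If $v$ has least norm in its fiber, then $gv=e^{2\pi i/r}v$ for some $g\in G$.*

**Proof.** Since $h_v$ depends only on $f(v)$, we may assume that $v$ has least norm in its fiber. This property is preserved by conjugation and by multiplication by non-zero scalars. For $\zeta=e^{2\pi i/r}$ we have $f(\zeta v)=f(v)$, so $\zeta v=gv$ for some $g\in G$.

If $r=1$, there is nothing more to prove. If $r=2$, then $g$ reverses a real line, so $\gamma\ge2$. Let $r\ge3$. The bilinear square satisfies $v\cdot v=\zeta^2\,v\cdot v$ and so vanishes. After rescaling $v$,
$$
C=\{e^{i\theta}v+e^{-i\theta}\bar v:\theta\in\mathbb R\}
$$
is therefore the unit circle of a plane, and $g$ rotates it by $2\pi/r$. The restriction of $f_j$ to $C$ has coefficient $f_j(v)$ at $e^{ie_j\theta}$. Hence some $f_j$ is non-constant on $C$, and $C$ is a test curve with $\gamma(C)\ge r/2$.

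It remains to find a reflection in $G_C$ when $\varepsilon=1$. In that case the ratio $\overline{q(v)}/q(v)$, for $q\in A_t$ with $q(v)\ne0$, depends only on $t$ and is multiplicative in $t$. It extends to a character of $r\mathbb Z$, so it equals $\lambda^{2t}$ for some $|\lambda|=1$. Replacing $v$ by $\lambda v$ leaves $C$ unchanged and makes $f(v)$ real. Then $f(\bar v)=f(v)$, so some element of $G$ sends $v$ to $\bar v$. It acts on $C$ by $\theta\mapsto-\theta$, and $\gamma(C)\ge r$. □

## 3. Determinacy of measures on finitely many orbits

Let $\mathcal P_k^G$ be the set of invariant probability measures carried by at most $k$ orbits. Our question has three natural versions.

**Definition 3.** Let $i_k$, $d_k$ and $d_k^*$, respectively, be the least integers $d\ge0$ with the following properties:

1. on any $k$ distinct orbits, any $k$ values are taken by an invariant of degree at most $d$;
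2. distinct members of $\mathcal P_k^G$ differ in some moment of order at most $d$;
3. no member of $\mathcal P_k^G$ shares its moments of order at most $d$ with any other invariant probability measure.

For the trivial group, these are the classical numbers $k-1$, $2k-1$ and $2k$ of Lagrange interpolation and Gaussian quadrature.

**Theorem 1.** *We have $\gamma=\max r(v)/\varepsilon(v)\le\beta$, the maximum being over non-null $v$. There is $c=c(G)$ such that, for all $k\ge1$, each of the numbers*
$$
i_k-\gamma(k-1),\qquad d_k-\gamma(2k-1),\qquad d_k^*-2\gamma k
$$
*lies in $[0,c]$. If $G$ is finite, one can take $c=16|G|$.*

The proof occupies Sections 3.1–3.3.

### 3.1. Measures on a test curve

**Proposition 2.** *For every test curve $C$,*
$$
i_k\ge\gamma(C)(k-1),\qquad d_k\ge\gamma(C)(2k-1),\qquad d_k^*\ge2\gamma(C)k .
$$

**Proof.** Suppose first that $C$ is a line, or a circle for which $G_C$ contains a reflection. Then $a=\gamma(C)$ is an integer. On a line with coordinate $s$, put $y=s^a$. On a circle, put $y=\cos a\theta$, with $\theta$ measured from a mirror. An invariant of degree $d$ restricts to a polynomial in $y$ of degree at most $d/a$.

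Choose $x_1,\dots,x_K\in C$ in distinct orbits. Their $y$-values are distinct, say $y_1<\dots<y_K$. The divided difference weights
$$
w_j=\prod_{l\ne j}(y_j-y_l)^{-1} \tag{3.1}
$$
alternate in sign and annihilate the polynomials in $y$ of degree less than $K-1$. So the non-zero measure $\sum w_j\mathcal R^*\delta_{x_j}$ annihilates all invariants of degree less than $a(K-1)$. Taking $K=k$ gives the first bound. Taking $K=2k$ and $K=2k+1$, and normalizing the positive and negative parts, gives the other two.

Otherwise, $G_C$ is a rotation group of order $a=2\gamma(C)$. Let $P_\theta$ be the $G$-average of the uniform distribution on the vertices of a regular $ak$-gon in $C$ with a vertex at angle $\theta$. These measures belong to $\mathcal P_k^G$ and are not all equal, but their moments of order less than $ak$ do not depend on $\theta$. Hence $d_k^*\ge d_k\ge ak$. Finally, invariants of degree less than $a\lfloor k/2\rfloor$ span a space of dimension less than $k$ on $C$. So $i_k\ge a\lfloor k/2\rfloor\ge\gamma(C)(k-1)$. □

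### 3.2. Functionals of finite rank

Orbits will be allowed to collide in Section 4, so we bound a quantity that also covers limits of measures.

**Definition 4.** The *rank* of a linear functional $\Lambda\neq0$ on $A$ is the rank of the bilinear form $(p,q)\mapsto\Lambda(pq)$. Its *order* is the least $t$ with $\Lambda(A_t)\ne0$. Let $b(K)=b_G(K)$ be the supremum of the orders of functionals of rank at most $K$.

**Lemma 2.** *We have*
$$
i_k\le b(k),\qquad d_k\le i_{2k},\qquad d_k^*\le2i_{k+1},\qquad b(K)\le\beta(K-1).
$$
*Moreover, $A$ has a graded quotient $B$ of dimension at most $K$, with top degree $D=b(K)$, such that $\dim B_t=\dim B_{D-t}$ for all $t$.*

**Proof.** A non-zero invariant signed measure on $k$ orbits defines a non-zero functional of rank at most $k$. This gives the first inequality by duality. The second holds because two members of $\mathcal P_k^G$ together occupy at most $2k$ orbits.

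For the third, let $Q$ be invariant and share the moments of $P\in\mathcal P_k^G$ up to order $2i_{k+1}$. For each $x\notin\operatorname{supp}P$, some invariant $q$ of degree at most $i_{k+1}$ vanishes on $\operatorname{supp}P$ but not at $x$. Since $\int q^2\,dQ=0$, we get $\operatorname{supp}Q\subset\operatorname{supp}P$. Interpolation now gives $Q=P$.

Let $\Lambda$ have rank at most $K$ and order $D$. As $s\to0$, the functionals $q\mapsto s^{-D}\Lambda(q(s\,\cdot))$ converge pointwise to the functional $\lambda$ that equals $\Lambda$ on $A_D$ and vanishes in other degrees. Vanishing of minors passes to the limit, so $\lambda$ has rank at most $K$. Let $B$ be the quotient of $A$ by the homogeneous ideal $\{p:\lambda(pA)=0\}$. Then $\dim B\le K$, and $\lambda$ pairs $B_t$ perfectly with $B_{D-t}$.

Some product of generators, with $j$ factors say, is non-zero in $B_D$. Its $j+1$ partial products, starting with $1$, are non-zero and have distinct degrees. So $j\le K-1$ and $D\le\beta(K-1)$. In particular, the supremum $b(K)$ is attained. □

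**Remark 1.** The last argument shows that $B$ is a quotient of $A/A_+^K$, where $A_+=\bigoplus_{t>0}A_t$. The top degree of that algebra is a generalized Noether number, equal to $\sigma K+O(1)$ by [8], Proposition 4.5. This is the bound mentioned in the introduction. To improve on it, we must use the dimension of $B$ and not only its nilpotency.

### 3.3. Common zeros and the upper bounds

Let $I$ be a proper homogeneous ideal in a real polynomial ring with variables of degree one, and let $H$ be the Hilbert function of the quotient. We use the following cases of Macaulay's theorem and Gotzmann's persistence theorem ([7], Theorems 4.2.10 and 4.3.3).

- **(M)** If $H(t)\le t$, then $H(t+1)\le H(t)$.
- **(G)** If $0<H(t+1)=H(t)\le t$, then the forms in $I_t$ have a common non-zero complex zero.

In (G), persistence is applied to the ideal generated by $I_{\le t}$, whose quotient then has Hilbert polynomial $H(t)>0$. The idea of extracting common zeros from such flat stretches is due to earlier work; see Bigatti, Geramita and Migliore [3]. Note that a non-zero common zero of $I_t$ is also a common zero of $I_s$ for $s\le t$.

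**Lemma 3.** *Suppose that the quotient by $I$ has finite dimension $M$ and top degree $T$. Then $I_j$ has a non-zero complex zero for some $j\ge T-4M/(T+1)$.*

**Proof.** Let $j\in[0,T]$ be the largest degree with such a zero, and put $s=T-j$. We claim that
$$
H(t)\ge\min(t+1,\;T+1-t,\;s),\qquad0\le t\le T .
$$
This is clear for $t=T$, and we use downward induction. If $H(t)>t$, there is nothing to prove. Otherwise (M) gives
$$
H(t)\ge H(t+1)\ge\min(t+2,\,T-t,\,s).
$$
If $t\le j$, this suffices, since $T-t\ge s$. If $t>j$, the first inequality is strict by (G), which again suffices. Summing,
$$
M\ge\frac{s}{T+1}\sum_{t=0}^T\min(t+1,T+1-t)\ge\frac{s(T+1)}4 .\qquad\square
$$

**Lemma 4.** *There is $c_1=c_1(G)$ with the following property. If $B=A/I$ is a graded quotient with top degree $D$ and $\dim B\le2D$, then there is a non-null $v$ such that*
$$
\dim B_t\ge h_v(t)\qquad\text{for }0\le t\le D-c_1 .
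$$

**Proof.** By enlarging $c_1$, we may assume that $D$ is large in terms of $G$. Choose $\ell$ such that $A'=\bigoplus_jA_{\ell j}$ is generated by $A_\ell$. The ring $A$ is a finite $A'$-module, generated in degrees at most $a$, say ([4], Chapter III, §1.3).

Present $A'$ as a quotient of a polynomial ring whose variables map to a basis of $A_\ell$, and give these variables degree one. The image $B'$ of $A'$ in $B$ is a quotient of the same ring. Its top degree $T$ satisfies $\ell T\ge D-a$, so
$$
\dim B'\le2D\le2(\ell+a)(T+1).
$$
By Lemma 3, the homogeneous relations of $B'$ of degree at most $j$ have a common zero $y\ne0$, for some $j\ge T-8(\ell+a)$.

Since $D$ is large, these relations include generators of the relations of $A'$. Thus $y$ defines a homomorphism $A'\to\mathbb C$, which extends to the integral extension $A$. Every $\mathbb R$-algebra homomorphism $A\to\mathbb C$ is evaluation at some $v\in\mathbb C^m$, because averaging shows that a proper ideal of $\mathbb C[x]^G$ generates a proper ideal of $\mathbb C[x]$. We obtain a vector $v$ at which $I_{\ell j}$ vanishes but $A_\ell$ does not. In particular, $v$ is non-null and $r(v)$ divides $\ell$.

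Suppose that $q\in I_t$, where $t\le\ell j-t_0$, and that $q(v)\ne0$. Then $r(v)$ divides $\ell j-t$, and Lemma 1 gives $q'\in A_{\ell j-t}$ with $q'(v)\ne0$. This is impossible, since $qq'\in I_{\ell j}$. So evaluation at $v$ factors through $B_t$ for all $t\le\ell j-t_0$. Finally, $\ell j-t_0\ge D-a-8\ell(\ell+a)-t_0$. □

**Proof of Theorem 1.** Put $\gamma_*=\max r(v)/\varepsilon(v)$, so that $1/2\le\gamma_*\le\beta$. Take $B$ and $D=b(K)$ from Lemma 2. If $K>2D$, then $D<\gamma_*K$. Otherwise, take $v$ from Lemma 4 and count the multiples of $r=r(v)$ between $t_0$ and $D-c_1$. With $\varepsilon=\varepsilon(v)$, Lemma 1 gives
$$
K\ge\varepsilon\Big(\frac{D-c_1-t_0}{r}-1\Big).
$$
Therefore
$$
D\le\frac r\varepsilon K+c_2,\qquad c_2=c_1+t_0+\beta . \tag{3.2}
$$
In both cases $b(K)\le\gamma_*K+c_2$. Comparing this with Proposition 2 as $K\to\infty$ gives $\gamma\le\gamma_*$, and Proposition 1 gives equality. Hence
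$$
\gamma(K-1)\le i_K\le b(K)\le\gamma K+c_2 . \tag{3.3}
$$
Proposition 2 and Lemma 2 now give the theorem, apart from the explicit constant.

Let $G$ be finite and let $Z$ be a union of $k$ orbits. Let $I\subset\mathbb R[x]$ be the ideal of leading forms of polynomials vanishing on $Z$. Then $\mathbb R[x]/I$ is the graded algebra associated with the degree filtration of $\mathbb R^Z$. It has dimension at most $k|G|$, and its invariant part has dimension $k$. If $T$ is its top degree, then polynomials of degree at most $T$ interpolate on $Z$. By averaging, invariants of degree at most $T$ interpolate on the $k$ orbits.

We claim that $T\le\gamma k+7|G|$, and may assume $T\ge k$. Lemma 3 gives $v\ne0$ at which $I_t$ vanishes for all $t\le T-4|G|$. This $v$ is non-null because $G$ is finite. By Lemma 1,
$$
k\ge\sum_{t\le T-4|G|}h_v(t)\ge\varepsilon(v)\Big(\frac{T-6|G|}{r(v)}-1\Big).
$$
Since $r(v)\le|G|$ by Proposition 1, the claim follows. Thus $i_k\le\gamma k+7|G|$. Lemma 2 and the inequality $\gamma\le|G|$ give $c=16|G|$. □

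### 3.4. The constant term

Call a non-null vector $v$ *extremal* if $r(v)/\varepsilon(v)=\gamma$. Put
$$
\delta(v)=\sum_{j\ge0}\big[\varepsilon(v)-h_v(jr(v))\big],\qquad
\tau=\max_{v\text{ extremal}}\big[2\delta(v)-\varepsilon(v)\big].
$$
These numbers are finite by Lemma 1.

**Theorem 2.** *For all sufficiently large $K$, we have $b(K)\le\gamma(K+\tau)$. In particular, if every extremal $v$ has $\varepsilon(v)=1$ and $h_v(\gamma)=1$, then*
$$
i_k=\gamma(k-1),\qquad d_k=b(2k)=\gamma(2k-1),\qquad d_k^*=2\gamma k \tag{3.4}
$$
*for all sufficiently large $k$. Whenever $\gamma=\beta$, (3.4) holds for all $k\ge1$.*

**Proof.** Take $B$ and $D=b(K)$ from Lemma 2. By (3.3), $D\ge\gamma(K-1)$, so Lemma 4 applies for large $K$ and gives a vector $v$. Write $r=r(v)$ and $\varepsilon=\varepsilon(v)$.

If $v$ were not extremal, then $r/\varepsilon\le\gamma-\frac12$, and (3.2) would fail for large $K$. So $v$ is extremal.

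For $c_1+t_0\le t\le D-c_1-t_0$, the symmetry of $B$ gives $\dim B_t\ge\varepsilon$ whenever $t\equiv0$ or $t\equiv D$ modulo $r$. If these two classes were different, we would have $K\ge2D/\gamma-O(1)\ge2K-O(1)$. So $r$ divides $D$ when $K$ is large.

Now use $\dim B_t\ge h_v(t)$ for $t\le D/2$ and $\dim B_t\ge h_v(D-t)$ for $t>D/2$. Summing over the multiples of $r$ gives
$$
K\ge\varepsilon(D/r+1)-2\delta(v),
$$
which is the first assertion.

Under the additional hypothesis, $\delta(v)=0$ for every extremal $v$, so $b(K)\le\gamma(K-1)$ for large $K$. If $\gamma=\beta$, Lemma 2 gives this inequality for every $K$. In both cases, Proposition 2 and Lemma 2 yield (3.4). □

***Example 1.*** Let $G$ consist of the sign changes of an even number of coordinates, with $m\ge2$. All eigenvalues are $\pm1$, so $\gamma=2$ and every extremal vector has $\varepsilon=1$. The invariants $x_j^2$ have no common zero other than $0$, so $d_k=4k-2$ for large $k$. However, $d_1\ge m$, since no invariant of lower degree separates $(1,1,\dots,1)$ from $(-1,1,\dots,1)$. Thus the restriction to large $k$ in Theorem 2 is necessary, and $c$ cannot be bounded in terms of $\gamma$ alone.

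## 4. Stability and estimation

For the trivial group on the line, Heinrich and Kahn [11] found the minimax rate $n^{-1/(4k-2)}$ for estimating a $k$-atomic mixing distribution. Wu and Yang [21] obtained it for Gaussian mixtures from an inequality between the Wasserstein distance $W_1$ and the first $2k-1$ moments, and [9] treats higher dimensions. For one orbit of a finite group, Brunel [6] obtained pointwise rates. We now prove a uniform inequality for $k$ orbits of any compact group.

Let $\Omega$ be the closed unit ball, and let $\mathcal P_k^G(\Omega)$ consist of the members of $\mathcal P_k^G$ carried by $\Omega$. For a signed measure $\eta$, write $\eta(\phi)=\int\phi\,d\eta$ and $|\eta|_d=\max_{|\alpha|\le d}|\eta(x^\alpha)|$.

**Theorem 3.** *Let $b=b(2k)$. There is a constant $c_3=c_3(G,k)$ such that*
$$
W_1(P,Q)\le c_3\,|P-Q|_b^{1/b}\qquad\text{for all }P,Q\in\mathcal P_k^G(\Omega).
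$$
*No such inequality holds with an exponent greater than $1/d_k$, whatever finite number of moments is used. Here*
$$
\gamma(2k-1)\le d_k\le b\le2\gamma k+c_2(G).
$$

The proof splits a measure into clusters and magnifies them, in the spirit of [11]. Two lemmas show that this can be done without raising the order of the moments.

### 4.1. Localization

**Lemma 5.** *Let $\phi$ be a smooth invariant function on $\mathbb R^m$ and let $b\ge b(K)$. Then $|\eta(\phi)|=O(|\eta|_b)$, uniformly over invariant signed measures $\eta$ carried by at most $K$ orbits in $\Omega$.*

**Proof.** By Schwarz's theorem [17], $\phi=F\circ f$ for a smooth function $F$ on $\mathbb R^N$. Given points $y_0,\dots,y_{K-1}$, not necessarily distinct, the Kergin polynomial [14, 16]
$$
\sum_{j=0}^{K-1}\int_{\Delta_j}D^jF(t_0y_0+\dots+t_jy_j)[y-y_0,\dots,y-y_{j-1}]\,dt
$$
agrees with $F$ at these points. Here $\Delta_j$ is the standard simplex, of volume $1/j!$. The coefficients of this polynomial are bounded when the points range over $f(\Omega)$. Choosing the images of the orbits of $\eta$ as the points gives
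$$
|\eta(\phi)|=O(|\eta|_J),\qquad J=\beta(K-1). \tag{4.1}
$$

It remains to show that $|\eta|_J=O(|\eta|_b)$. Otherwise, there are such measures $\eta_n$ with $|\eta_n|_J=1$ and $|\eta_n|_b\to0$. By (4.1), the sequence $\eta_n(q)$ is bounded for every $q\in A$. A diagonal subsequence converges to a non-zero functional of rank at most $K$ and order greater than $b$. This contradicts the definition of $b(K)$. □

For $x\ne0$, let $U$ be the normal space of the orbit $Gx$ at $x$, and let $G'$ be the image of the stabilizer $G_x$ in $O(U)$. The slice theorem ([5], Chapter VI) says that $[g,u]\mapsto g(x+u)$ is a diffeomorphism from $G\times_{G_x}\{u\in U:|u|<\rho\}$ onto a neighborhood of $Gx$, for small $\rho$. Thus the $G$-orbits near $Gx$ correspond to the $G'$-orbits near $0$. Using a cutoff, every $G'$-invariant polynomial $p$ on $U$ satisfies
$$
p(u)=\phi(x+u)\quad\text{for small }u, \tag{4.2}
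$$
for some smooth $G$-invariant function $\phi$.

**Lemma 6.** *We have $b_{G'}(K)\le b_G(K)$.*

**Proof.** By the proof of Lemma 2, there is a non-zero functional $\lambda$ on $\mathbb R[U]^{G'}$ of rank at most $K$ that vanishes outside degree $D=b_{G'}(K)$. Define $\Lambda(q)=\lambda(q(x+\cdot)|_U)$ for $q\in A$. This is a pullback by an algebra homomorphism that does not raise degrees. So $\Lambda$ has rank at most $K$ and vanishes in degrees less than $D$.

To see that $\Lambda\ne0$, choose a homogeneous $p$ with $\lambda(p)\ne0$. Write the function $\phi$ in (4.2) as $F\circ f$, and let $F_D$ be the Taylor polynomial of $F$ of order $D$ at $f(x)$. Then
$$
F_D(f(x+u))=p(u)+O(|u|^{D+1}),
$$
so $\Lambda(F_D\circ f)=\lambda(p)\ne0$. □

### 4.2. The moment comparison inequality

**Proof of Theorem 3.** Let $\|\eta\|$ be the supremum of $\eta(\phi)$ over $1$-Lipschitz functions with $|\phi|\le1$. For probability measures on $\Omega$, Kantorovich duality gives $W_1(P,Q)=\|P-Q\|$. It therefore suffices to prove the following claim and apply it to $(P-Q)/2$.

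*For every integer $b\ge\max(1,b_G(K))$, the ratio $E(\eta)=\|\eta\|/|\eta|_b^{1/b}$ is bounded over the non-zero invariant signed measures of total variation at most one that are carried by at most $K$ orbits in $\Omega$.*

Suppose that this fails. Among all counterexamples, in all dimensions $m$, choose one for which the triple
$$
(\dim G,\ \text{number of components of }G,\ K)
$$
is lexicographically least. Let $E(\eta_n)\to\infty$.

*Magnification.* Choose a point of $\operatorname{supp}\eta_n$, and let $a_n$ be its orthogonal projection onto the fixed space of $G$. Let $\rho_n\le2$ be the largest distance from $a_n$ to a point of the support. If $\rho_n=0$, then $E(\eta_n)\le1$, so we may assume $\rho_n>0$.

The image $\eta_n'$ of $\eta_n$ under $x\mapsto(x-a_n)/\rho_n$ is again invariant and carried by $\Omega$. Subtracting $\phi(a_n)$ from a test function $\phi$ gives the first inequality below, and expanding monomials gives the second:
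$$
\|\eta_n\|\le|\eta_n|_b+\rho_n\|\eta_n'\|,\qquad|\eta_n'|_b\le(4/\rho_n)^b|\eta_n|_b .
$$
Since $|\eta_n|_b\le1$, it follows that $E(\eta_n)\le1+4E(\eta_n')$. We may thus replace $\eta_n$ by $\eta_n'$. Each support now contains a unit vector, and also a vector orthogonal to the fixed space. Pass to a subsequence along which the number of orbits is constant and each orbit converges.

*Several limit orbits.* For each distinct limit orbit, choose a smooth invariant function $\chi_j$ equal to $1$ near that orbit and to $0$ near the others. For large $n$, $\eta_n=\sum_j\chi_j\eta_n$, and each summand is carried by fewer than $K$ orbits. Lemma 5, applied to the functions $\chi_j\mathcal R(x^\alpha)$, gives $|\chi_j\eta_n|_b=O(|\eta_n|_b)$. By minimality, the claim holds for each summand. Hence $E(\eta_n)$ is bounded, a contradiction.

*One limit orbit.* This orbit $Gx$ consists of unit vectors orthogonal to the fixed space, so $G_x\ne G$. Consequently $G'$ has smaller dimension than $G$, or equal dimension and fewer components. Write
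$$
\eta_n=\sum_jw_{nj}\,\mathcal R^*\delta_{x+u_{nj}},\qquad u_{nj}\in U,\quad u_{nj}\to0,
$$
and let $\xi_n$ be the $G'$-average of $\sum_jw_{nj}\delta_{u_{nj}}$.

For invariant $\phi$, we have $\eta_n(\phi)=\xi_n(\phi(x+\cdot))$. Test functions may be averaged, so $\|\eta_n\|\le\|\xi_n\|$. By (4.2) and Lemma 5, $|\xi_n|_b=O(|\eta_n|_b)$. By Lemma 6 and minimality, the claim holds for $G'$ with the same $b$. Again $E(\eta_n)$ is bounded. This proves the claim.

For sharpness, take distinct $P,Q\in\mathcal P_k^G$ whose moments agree below order $d_k$. After a dilation, both are carried by $\Omega$. Their dilates $P_s,Q_s$ by a factor $s\in(0,1]$ satisfy $W_1(P_s,Q_s)=sW_1(P,Q)$, while every moment difference is $O(s^{d_k})$. The final inequalities of the theorem follow from Theorem 1, Lemma 2 and (3.3). □

### 4.3. Symmetric Gaussian mixtures

**Corollary 1.** *Fix $G$ and $k$. Suppose that $n$ independent copies of $Y=X+Z$ are observed, where $X$ has an unknown law $P\in\mathcal P_k^G(\Omega)$ and $Z$ is an independent standard Gaussian vector. There are positive constants $c',c''$, depending on $G$ and $k$, such that*
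$$
c'\,n^{-1/(2d_k)}\le\inf_{\hat P}\sup_P\mathbb E\,W_1(\hat P,P)\le c''\,n^{-1/(2b(2k))}.
$$
*Both $2d_k$ and $2b(2k)$ equal $4\gamma k+O(1)$. They coincide whenever (3.4) holds.*

**Proof.** For the upper bound we follow [21]. Products of Hermite polynomials in the coordinates of $Y$ are unbiased estimators of the moments of $X$, with variance bounded over the model. Estimate the moments up to order $b=b(2k)$ by sample means. Let $\hat P$ be a member of the compact model whose moments are nearest to these estimates. Then $\mathbb E|\hat P-P|_b=O(n^{-1/2})$, and Theorem 3 and Jensen's inequality give the bound.

For the lower bound, use $P_s$ and $Q_s$ from the preceding proof. Relative to the standard Gaussian law, the density of $Y$ under $P_s$ is
$$
p_s(y)=\int\exp\big(s\langle x,y\rangle-s^2|x|^2/2\big)\,dP(x),
$$
and similarly for $q_s$. The coefficient of $s^j$ in the integrand is a form of degree $j$ in $x$. Taylor's formula therefore gives $|p_s(y)-q_s(y)|=O(s^{d_k}e^{2|y|})$, while $q_s(y)\ge e^{-|y|-1/2}$. So the $\chi^2$-divergence of the two laws is $O(s^{2d_k})$. Take $s=n^{-1/(2d_k)}$ and apply Le Cam's two-point method ([20], Chapter 2). □

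## 5. Examples

We use test curves to bound $\gamma$ from below, and the eigenvalues in Proposition 1 to bound it from above.

### 5.1. Reflection and permutation groups

Let $G$ be a non-trivial finite reflection group, and let $h$ be the largest Coxeter number of its irreducible factors. Then $\beta=h$. A factor attaining $h$ induces a dihedral group of order $2h$ on its Coxeter plane, or reverses a line if it has rank one ([12], Sections 3.17–3.19). Thus $\gamma=h$ and (3.4) holds for every $k$. The minimax rate in Corollary 1 is exactly
$$
n^{-1/(2h(2k-1))}.
$$
For the sign changes of [15], Example 1, we have $h=2$. For exchangeable distributions on $\mathbb R^m$, we have $h=m$.

For any group of coordinate permutations, $\gamma\le m$, because the order of an eigenvalue divides the length of a cycle. By contrast, the alternating group has $\beta=m(m-1)/2$ for $m\ge3$.

### 5.2. Microimages

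Let $G\cong D_8\times C_2$ act on real $p\times p$ arrays, $p\ge2$. It is generated by the quarter turn $g_r$, a reflection $g_s$ and the inversion $-1$, as in [15], Section 5.3. The order of each element divides $4$. On the plane spanned by the centered horizontal and vertical intensity ramps, $G$ induces a dihedral group of order $8$. Hence $\gamma=4$.

An extremal $v$ has $r(v)=4$ and $\varepsilon(v)=1$. The elements of order four are $\pm g_r^{\pm1}$, so $g_rv=\pm iv$. Choose a real linear form $l$ with $l\circ g_s=\pm l$ and $l(v)\ne0$. Every element of $G$ has the form $\pm g_s^ag_r^j$, so $\mathcal R(l^4)(v)=l(v)^4\ne0$. Theorem 2 gives
$$
i_k=4k-4,\qquad d_k=8k-4,\qquad d_k^*=8k,
$$
and hence the rate $n^{-1/(16k-8)}$, for each $p$ and all sufficiently large $k$. For $p=2$, the generators in [15], Theorem 6, show that $\beta=4$, so these formulas hold for every $k$.

### 5.3. Rotations of the icosahedron

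Index the generators by their degrees. It is classical that
$$
A=\mathbb R[f_2,f_6,f_{10}]\oplus f_{15}\,\mathbb R[f_2,f_6,f_{10}],
$$
where $f_{15}$ is the Jacobian of the other three. Elements of $G$ have order at most $5$, and the plane perpendicular to a fivefold axis carries a dihedral group of order $10$. So $\gamma=5$.

At an extremal vector, precisely $f_{10}$ and $f_{15}$ are non-zero. The only missing multiple of $5$ is then $5$ itself, so $\delta=\tau=1$. Theorem 2 gives $b(2k)\le10k+5$ for large $k$.

This bound is attained. Where $f_{15}\ne0$, the other three generators are local coordinates. So we can choose $x_1,\dots,x_k$ with $f_{15}(x_j)\ne0$, with common values of $f_2$ and $f_6$, and with distinct values $y_j=f_{10}(x_j)$. With the weights (3.1), the measure
$$
\sum_{j=1}^k\frac{w_j}{f_{15}(x_j)}\,\mathcal R^*(\delta_{x_j}-\delta_{-x_j})
$$
has $k$ positive and $k$ negative orbits. It annihilates all even invariants, and all odd ones of degree less than $15+10(k-1)$.

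Hence $d_k=b(2k)=10k+5$ for large $k$, and the rate is $n^{-1/(20k+10)}$. In particular, the bounded term in Theorem 1 need not vanish eventually.

### 5.4. Band-limited functions on the sphere

Let $SO(3)$ act on a finite direct sum of spaces of spherical harmonics whose highest degree is $L\ge2$. We show that $\gamma=2L-1$, so that
$$
d_k=(4L-2)k+O(1).
$$

Let $v$ be non-null with $gv=\zeta v$, and decompose $v$ into weight vectors for the rotations about the axis of $g$. Invariants contain only monomials of total weight zero. So either the weight $0$ occurs in $v$, and $\zeta=1$, or weights $a$ and $-a'$ occur with $1\le a,a'\le L$. In the second case, the order of $\zeta$ divides $(a+a')/\gcd(a,a')\le2L-1$. Thus $\gamma\le2L-1$.

For the converse, identify the complex harmonics of degree $L$ with the binary forms of degree $2L$, and let $v=X^{2L}+XY^{2L-1}$. Its discriminant is non-zero, so $v$ is non-null. With $\omega=e^{\pi i/(2L-1)}$, the substitution $(X,Y)\mapsto(\omega X,\omega^{-1}Y)$ multiplies $v$ by a root of unity of order $2L-1$. Hence $2L-1$ divides $r(v)$.

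Up to a scalar, conjugation of harmonics is conjugation of coefficients followed by the rotation $(X,Y)\mapsto(Y,-X)$. Since $v$ has real coefficients, (2.1) gives $\varepsilon(v)=1$. Thus $\gamma\ge2L-1$.

## 6. Conclusion

For a fixed group, each orbit costs on average $2\gamma$ orders of moments. The constant $\gamma$ can often be found from eigenvalues and planar symmetries alone, without computing generators of the invariants.

We have not determined the bounded term for every group. Example 1 shows that it can be large at first and then disappear, and Section 5.3 shows that it can persist. Nor do we know whether $d_k=b(2k)$ always holds. Where it fails, Corollary 1 only places the minimax risk between two powers of $n$. The multiplicative constants in Section 4 come from compactness, and we make no claim about their growth in $k$.
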